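# The price of few batches in robust and private linear bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charisopoulos, Esfandiari and Mirrokni gave locally private algorithms for stochastic linear bandits that use logarithmically many batches and tolerate the corruption of a random $\alpha$ fraction of each batch. We determine how far such guarantees can be pushed when the adversary *chooses* that fraction. With $B$ batches and one reward per client, the minimax regret is
$$\min\Big\{T,\ \big(1+\tfrac1\varepsilon\big)\Big[\sqrt{dT}+\alpha T\Big(\sqrt d+\frac dB\Big)\Big]\Big\}$$
up to logarithmic factors in $T$ and the number of actions. For each individual action set, we show that a linear program gives the optimal coefficient of $\alpha T$, again up to logarithmic factors. When clients own actions and aggregate their rewards, the trade-off becomes a threshold at about $\alpha d$ batches. The upper bounds in the first model rest on an estimator that audits a random half of its earlier measurements, recursively.

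## 1 Introduction

A learner that collects rewards from many users has to protect their privacy, survive false reports, and query them in parallel. Charisopoulos, Esfandiari and Mirrokni [CEM23] treat these three requirements together for linear bandits. With about $\log T$ batches and $\varepsilon$-local privacy, their regret bound is
$$\tilde O\Big(\big[\sqrt{dT}+T\max\{\sqrt{\alpha d},\alpha d\}\big](1+1/\varepsilon)\Big).\tag{1}$$

Their stated aim is to withstand an adversary who alters a fixed fraction of every batch. Their formal model places the altered reports at random, and their analysis uses this. An attacker, however, would spend its effort on the actions that matter.

Once the attacker chooses, robustness conflicts with parallelism. In a batch spread over $m$ actions, an $\alpha$ fraction of the batch is an $\alpha m$ fraction of one action's reports. Narrow batches resist this attack, but many of them are needed to cover $d$ dimensions. In this paper, we find the optimal compromise, both in the worst case and for each action set. The rest of this section states the model and the results and reviews earlier work.

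### 1.1 Problem formulation and provable guarantees

The learner knows a set $\mathcal A\subset\mathbb R^d$ of $K\ge2$ actions, where $d\ge2$. Playing $a$ produces an independent reward in $[-1,1]$ with mean $f(a)=\langle a,\theta^\star\rangle$. (The privacy noise in [CEM23] is calibrated to this range.) The regret over $T\ge4$ plays is
$$R_T=\sum_{t=1}^T\big(\max_a f(a)-f(a_t)\big).$$

**Batched observations.** The plays form at most $B$ batches, whose sizes and contents are chosen adaptively. Reports arrive when a batch ends.

**Robustness.** In a batch with $n$ reports, the adversary receives a fresh budget $C\sim\mathrm{Bin}(n,\alpha)$, where $\alpha\in[0,1/4)$. It may replace any $C$ or fewer reports. It knows $\theta^\star$, the whole past, and the current batch with its honest reports, but not the learner's future coin tosses.

We call this adversary *selective*. The *random* adversary of [CEM23] has the same budget and spends it on a uniformly random subset. Binomial budgets are also used in robust statistics [DKK+16].

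**Differential privacy.** We use the two client models of [CEM23].

- **(M1)** Each reward belongs to a new client, who sends one report through a channel $Q$ chosen by the learner before the batch. The channel satisfies $Q(\cdot\mid r)\le e^\varepsilon Q(\cdot\mid r')$ for all $r,r'$.
- **(M2)** Each action belongs to one client, who sends one report in each batch that plays it. The client's reports are $\varepsilon$-differentially private with respect to changing one reward.

Put $\rho=\tanh(\varepsilon/2)$, so that $1/\rho\asymp1+1/\varepsilon$. The non-private case $\varepsilon=\infty$, $\rho=1$ is included throughout.

**Theorem 1.1 (Informal).** *Under (M1), let $B\ge1+\lceil\log_2\log_2T\rceil$ and $K\ge2dB$. The minimax regret over action sets of size at most $K$ is*
$$\tilde\Theta\Big(\min\Big\{T,\ \frac{\sqrt{dT}}\rho+\frac{\alpha T}\rho\Big(\sqrt d+\frac dB\Big)\Big\}\Big).$$
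*The algorithm does not need to know $\alpha$.*

Thus (1) extends to the selective adversary, and its term $\sqrt{\alpha d}$ can be removed. Against that adversary, the remaining term $\alpha d$ is optimal up to logarithms for every algorithm with logarithmically many batches. Reducing it to the best possible value, $\alpha\sqrt d$, takes $\tilde\Theta(\sqrt d)$ batches.

**Theorem 1.2 (Informal).** *Under (M1), fix any $\mathcal A$ and $B\ge2$. For small $\alpha/\rho>0$ and large $T$, the minimax regret on $\mathcal A$ is $\kappa_B(\mathcal A)\,\alpha T/\rho$ up to a factor $O(\log^3K)$. Here $\kappa_B(\mathcal A)$ is the value of the linear program in Definition 1.5.*

Against the random adversary, playing each action $\sqrt T$ times and then committing has regret $O(\alpha T/\rho)+o(T)$ on any fixed $\mathcal A$. So $\kappa_B(\mathcal A)$ accounts for what the adversary gains by choosing.

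**Theorem 1.3 (Informal).** *Under (M2), the minimax regret is at least $T/4$ if $B\le\alpha d$. With $\tilde O(1+\alpha d)$ batches it is $\tilde O(d\sqrt T+d^{3/2}/\varepsilon)$.*

### 1.2 Related work

**Robustness to adversarial attacks.** For a single budget $C$ over the whole horizon, the optimal corruption term is $\tilde\Theta(dC)$ [BLKS21, HZZG22]. Liu et al. [LTWW24] attain it by phased elimination. They also obtain $\tilde O(\sqrt d\,C)$ when the adversary must pay before seeing the action. Di and Gu [DG26] extend the optimal rate for the stronger adversary to adversarial rewards, and [HC25] treats batched multi-armed bandits with a total budget.

In our non-private setting, the $dC$ bounds give $\tilde O(\alpha dT)$, with no gain from further batches. The matching lower bound of [BLKS21] hides one good arm among $d$ by spending the whole budget early. We use the same instance for the term $d/B$, but our adversary cannot move its budget between batches.

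**Misspecification.** Lattimore, Szepesvári and Weisz [LSW20], building on [DKWY20], show that a uniform error in the means is amplified by $\tilde\Theta(\sqrt d)$. Our $\sqrt d$ lower bound uses their nearly orthogonal actions, and we follow their analysis of elimination with an unknown bias. They also give a feature-dependent quantity that characterizes estimation from single-action queries, without a matching lower bound for optimization. Theorem 1.2 is a two-sided result of this kind for batches.

**Privacy with corruption.** Tampering with locally private reports costs $\alpha/\varepsilon$ in mean estimation [CSU21] and in multi-armed bandits [ZZ24]. For small $\varepsilon$, the uncorrupted lower bound $\sqrt{dT}/\varepsilon$ is due to [BDT19].

**Techniques.** Our estimator adapts the randomized telescoping sums of multilevel Monte Carlo [Gil08, RG15]. It is also related to precision sampling [AKO11]. Here the errors are chosen by an adversary who sees each subsample. Our lower bounds compare the learner with a run that carries no signal, as in statistical query theory [Fel17].

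To our knowledge, the trade-off in $B$, the characterization by $\kappa_B$, and the threshold under (M2) are new even without privacy.

### 1.3 Notation

We write $\lesssim$ for inequality up to a universal constant. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(dKT)$. The *gap* of $a$ is $\max_{a'} f(a')-f(a)$, and
$$\mathrm{osc}(\theta)=\max_{a,a'\in\mathcal A}\langle a-a',\theta\rangle.$$
If $X$ is a sum of independent variables in $[0,u]$, the Chernoff bound gives
$$\Pr(X>2\,\mathbb EX+u\ell)\le e^{-\ell}.\tag{2}$$

### 1.4 Coresets and robust designs

Our coresets are the volumetric spanners of [HK16, BMV23]. Appendix A recalls the short proof that they exist.

**Lemma 1.4.** *For every nonempty finite $\mathcal A'\subset\mathbb R^d$ and $N\ge2d$, there is a list $v_1,\dots,v_N\in\mathcal A'$, with repetitions allowed, such that every $a\in\mathcal A'$ equals $\sum_ix_iv_i$ for some $x$ with $\|x\|_2\le1$.*

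The G-optimal value equals $d$ on every spanning set, so it cannot tell which sets are easy to attack. The following criterion can.

**Definition 1.5.** A pair $(\tau,\mu)\in\mathbb R_+\times\mathbb R_+^{\mathcal A}$ is *feasible* if every difference of two actions has a representation
$$a-a'=\sum_{v\in\mathcal A}x_vv,\qquad\|x\|_1\le\tau,\qquad|x_v|\le\mu_v\ \text{ for all }v.$$
We set
$$\kappa_B(\mathcal A)=\min\Big\{\tau+\frac1B\sum_v\mu_v:\ (\tau,\mu)\text{ feasible}\Big\}.$$

This is a linear program of size polynomial in $K$ and $d$. The standard basis has $\kappa_B=2+d/B$. Lemma 1.4 gives $\kappa_B\le2\sqrt{2d}+4d/B$ for every action set.

## 2 Algorithm and main results

Under (M1), our algorithms use randomized response: a client with reward $r$ sends $Z\in\{\pm1\}$ with mean $\rho r$. This is $\varepsilon$-private. The learner reads any other message as $+1$.

### 2.1 Our approach

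A first attempt is to split a coreset of size $N\asymp d$ into $b$ groups of size $m=N/b$, and to give each group a batch. The adversary can then shift one estimated mean per group by about $\alpha m/\rho$. An action with coefficients $b^{-1/2}$ on those positions is misjudged by about $\alpha d/(\rho\sqrt b)$. This method needs about $d$ batches to reach error $\alpha\sqrt d/\rho$.

The loss occurs because the $b$ errors add coherently. To prevent this, we choose a random half of each group after its reports have arrived. We measure that half again and correct the estimate by twice the observed discrepancy. Every error of the first measurement now carries a random sign.

The second measurement is also corrupted. Its errors have twice the weight, but they are half as large, because its batches are half as wide. We can therefore repeat the step until each batch contains a single action. Only the errors of the last measurement remain coherent.

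### 2.2 Robust estimation by random audits

> **Algorithm 1: Audit.** The input is a list $v_1,\dots,v_N$ and integers $b,k\ge1$. Both $N$ and $b$ are powers of two, and $m=N/b=2^J$.
>
> Split $[N]$ into $b$ groups of $m$ consecutive indices and set $S_0=[N]$. For each level $j=0,\dots,J$:
>
> 1. Run one batch per group. In it, play $v_i$ exactly $2^jk$ times for each $i\in S_j$ in the group. Let $y_i^j$ be the average of these reports divided by $\rho$.
> 2. If $j<J$, pair consecutive elements of $S_j$. Form $S_{j+1}$ by keeping one element of each pair, using a fresh fair coin.

Every batch has $mk$ plays. The set $S_j$ contains one uniform element of each dyadic block of length $2^j$, independently across blocks. For $0\le h\le J$, define
$$Y_i(h)=y_i^0+\sum_{j=1}^h2^j\,\mathbf 1\{i\in S_j\}\,(y_i^j-y_i^{j-1}).$$

Let $z_i^j=y_i^j-f(v_i)$ for $i\in S_j$, and $z_i^j=0$ otherwise. Let $\sigma_i^j=1-2\cdot\mathbf 1\{i\in S_{j+1}\}$. Collecting terms gives
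$$Y_i(h)-f(v_i)=\sum_{j<h}2^j\sigma_i^jz_i^j+2^hz_i^h.\tag{3}$$

Large coefficients must leave the audit early, since doubling them repeatedly would inflate the sampling noise. Given $x\in\mathbb R^N$ and $\ell\ge1$, let $h_i$ be the largest $h\in\{0,\dots,J\}$ with $2^h|x_i|\le\ell^{-1/2}$. Let $h_i=0$ if there is none. Our estimate for $a=\sum_ix_iv_i$ is
$$\hat f(a)=\sum_ix_iY_i(h_i).\tag{4}$$

**Proposition 2.1.** *Let $b\le\sqrt N$ and $H=1+\log_2N$. Fix at most $K$ actions, each with a representation satisfying $\|x\|_2\le1$. With probability at least $1-(b+6K)He^{-\ell}$, all of them satisfy*
$$|\hat f(a)-f(a)|\le\gamma(k)+\zeta,\qquad\gamma(k)=\frac{21H\ell^{3/2}}{\rho\sqrt k},\qquad\zeta=\frac{36H\sqrt\ell\,\alpha m}\rho.$$
*If $b=1$, the same holds for the estimate $\sum_ix_iy_i^0$, which uses one batch.*

The proof is in Appendix A. We use this estimator in arm elimination, on the usual doubly logarithmic grid [GHRZ19].

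> **Algorithm 2: Audited arm elimination.** Let $N$ be the power of two in $[2d,4d)$. Set
> $$H=1+\log_2N,\quad P=\lceil\log_2\log_2T\rceil,\quad\ell=\ln(7PHKT^2),\quad u=\frac T{NH}.$$
> If $B-1\ge PH$, let $b$ be the largest power of two not exceeding $\min\{\sqrt N,(B-1)/(PH)\}$. Otherwise take $b=1$, run only level $0$ of each audit, and use the one-batch estimate.
>
> Set $\mathcal A_1=\mathcal A$. For phases $s=1,\dots,P$:
>
> 1. Take a coreset of $\mathcal A_s$ from Lemma 1.4 and audit it with $k_s=\lceil u^{1-2^{-s}}\rceil$.
> 2. Let $\mathcal A_{s+1}$ contain the actions of $\mathcal A_s$ whose estimate is within $2\gamma(k_s)$ of the largest.
>
> Play any action of $\mathcal A_{P+1}$ in the last batch. Stop as soon as $T$ plays have been made.

## 3 Limits of robust differentially private bandits

### 3.1 Local differential privacy under (M1)

The lower bounds use rewards in $\{\pm1\}$ and allow arbitrary private channels. They rest on two facts. First, a batch with little signal on average can be erased exactly.

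**Lemma 3.1.** *Suppose a batch plays $a_1,\dots,a_n$, with $|f(a_t)|\le1/2$ for all $t$ and $\frac1n\sum_t|f(a_t)|\le\alpha/(2\rho)$. Then the selective adversary can give its reports exactly the joint law of uncorrupted reports under $\theta^\star=0$.*

Second, a condition on single actions controls all the batches a learner might choose.

**Lemma 3.2.** *Let $0<\beta\le\alpha/(4\rho)$. Let $\theta$ be a finitely supported random vector that always satisfies $\max_v|\langle v,\theta\rangle|\le1/2$ and $\mathrm{osc}(\theta)\ge\omega$. Suppose that*
$$\mathbb E\big(|\langle v,\theta\rangle|-\beta\big)_+\le\frac\beta{2B}\qquad\text{for every }v\in\mathcal A.\tag{5}$$
*Then every $B$-batch learner has $\mathbb ER_T\ge T\omega/4$ for some $\theta^\star$ in the support of $\pm\theta$.*

Together with Proposition 2.1, these lemmas determine the worst-case rate.

**Theorem 3.3.** *Consider (M1) with the selective adversary.*

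*(a) For every $B\ge1$, there is a set of at most $2dB$ unit vectors on which every $B$-batch learner, for some $\|\theta^\star\|_2\le1$, has*
$$\mathbb ER_T\gtrsim\min\Big\{T,\ \frac{\sqrt{dT}}\rho+\frac{\alpha T}\rho\Big(\sqrt{\frac d{\ln(2dB)}}+\frac dB\Big)\Big\}.$$

*(b) If $B\ge P+1$, Algorithm 2 is $\varepsilon$-locally private and uses at most $B$ batches. On every action set it satisfies*
$$\mathbb ER_T\lesssim\frac P\rho\Big[(H\ell)^{3/2}\sqrt{dT}+H\sqrt\ell\,\alpha T\Big(\sqrt d+\frac{PHd}B\Big)\Big].$$

Condition (5) is linear in the law of $\theta$. Its dual is the program in Definition 1.5, which yields a hard distribution on every action set.

**Lemma 3.4.** *Let $\kappa=\kappa_B(\mathcal A)$. There is a finitely supported random $\theta$ that always satisfies $\mathrm{osc}(\theta)=\kappa/6$ and $\max_v|\langle v,\theta\rangle|\le2+\kappa/6$, and for which*
$$\mathbb E\big(|\langle v,\theta\rangle|-1\big)_+\le\frac1{3B}\qquad\text{for every }v\in\mathcal A.$$

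Let $R^*(\mathcal A)$ be the minimax expected regret on $\mathcal A$ under (M1), with $\alpha$ known. The worst case is taken over all $\theta^\star$ with $\max_a|f(a)|\le1$, all reward laws, and all selective adversaries.

**Theorem 3.5.** *For every $\mathcal A$, $B\ge2$ and $\alpha>0$, with $\kappa=\kappa_B(\mathcal A)$,*
$$\frac{T\kappa}{96}\min\Big\{\frac\alpha\rho,\frac1{1+\kappa}\Big\}\ \le\ R^*(\mathcal A)\ \lesssim\ \frac{\alpha T}\rho\,\kappa\log^3K+\frac{BK\log(BKT)}{\alpha^2}.$$

The upper bound combines audits with exponential weights. Each audit mixes an optimal design $\mu$ with a design tailored to the actions that currently look best.

### 3.2 Local differential privacy under (M2)

With aggregated reports, one unit of budget silences an action for a whole batch. The learner must then rely on batches narrow enough that the budget is often zero.

**Theorem 3.6.** *Consider (M2) with the selective adversary and $\alpha>0$.*

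*(a) If $B\le\alpha d$, every learner has $\mathbb ER_T\ge T/4$ on the standard basis for some unit vector $\theta^\star$. This holds even without noise or privacy.*

*(b) Given $\alpha$, there is an $\varepsilon$-private learner that uses $O((1+\alpha d)\log^2(dT))$ batches and, on every action set, has*
$$\mathbb ER_T\lesssim\big(d\sqrt T+d^{3/2}/\varepsilon\big)\log^2(dT).$$

## 4 Conclusion

When the adversary chooses which part of each batch to corrupt, logarithmically many batches no longer suffice for optimal regret. Under (M1), the coefficient of $\alpha T/\rho$ is $\tilde\Theta(\sqrt d+d/B)$ in the worst case and $\tilde\Theta(\kappa_B(\mathcal A))$ on a given action set. Under (M2), sublinear regret needs more than $\alpha d$ batches, and $\tilde O(1+\alpha d)$ suffice.

As in [CEM23], we count $\log K$ as a logarithmic factor. For exponentially large action sets, our bounds under (M1) leave a polynomial gap in $d$. We do not know whether $\sqrt d+d/B$ is attainable there. Theorem 3.5 is also sharp only for large $T$, and a characterization for each action set at every horizon remains open.

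## A Proofs from Sections 1.4 and 2.2

### A.1 Proof of Lemma 1.4

Work in the span of $\mathcal A'$, of dimension $r$. The case $r=0$ is trivial. Choose the list to maximize $\det G$, where $G=\sum_iv_iv_i^\top$. Replacing $v_i$ by $a$ multiplies the determinant by
$$(1-v_i^\top G^{-1}v_i)(1+q)+(v_i^\top G^{-1}a)^2\le1,\qquad q=a^\top G^{-1}a.$$
Summing over $i$ gives $(N-r)(1+q)+q\le N$, so $q\le r/(N-r+1)\le1$. The coefficients $x_i=v_i^\top G^{-1}a$ represent $a$ and satisfy $\|x\|_2^2=q$. ∎

### A.2 Proof of Proposition 2.1

Write $z_i^j=\xi_i^j+c_i^j$. Here $\xi_i^j$ is the error of the honest reports and $c_i^j$ is the adversary's change. Both are zero for $i\notin S_j$.

By (2), all budgets are at most $2\alpha mk+\ell$, except with probability $bHe^{-\ell}$. One replaced report changes $y_i^j$ by at most $2/(\rho2^jk)$. On this event, every level $j$ and every group satisfy
$$\sum_{i\in\text{group}}2^j|c_i^j|\le\Lambda:=\frac{4\alpha m}\rho+\frac{2\ell}{\rho k}.\tag{6}$$
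Fix $x$. By (3), the error of (4) has three parts.

**Sampling noise.** Given all the coins, the plays are fixed and the honest reports are independent. For $i\in S_j$ and $j\le h_i$, the variable $\xi_i^j$ has coefficient $\pm2^jx_i$ and subgaussian variance proxy $1/(\rho^22^jk)$. The total proxy is
$$\frac1{\rho^2k}\sum_jW_j,\qquad W_j=\sum_{i\in S_j:\,h_i\ge j}2^jx_i^2.$$

We have $W_0\le1$. For $j\ge1$, $W_j$ has mean at most $1$ and is a sum of independent terms in $[0,1/\ell]$, one per dyadic block. By (2), $W_j\le3$ except with probability $e^{-\ell}$. So this part is at most $\rho^{-1}\sqrt{6H\ell/k}$ in absolute value, except with probability $(H+2)e^{-\ell}$.

**Audited corruptions.** Level $j<J$ contributes
$$\sum_{i\in S_j:\,h_i>j}\sigma_i^j\,x_i\,2^jc_i^j.$$
Condition on everything up to the last report of level $j$. The values $c_i^j$ are now fixed. The two signs in each pair are opposite, and different pairs have independent uniform signs.

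If (6) holds at this level, the sign of a pair $\{i,i'\}$ has a coefficient of size at most $\Lambda(|x_i|+|x_{i'}|)$. The squares of these coefficients sum to at most $2\Lambda^2$. By Hoeffding's inequality, the level contributes at most $2\Lambda\sqrt\ell$ in absolute value, except with probability $2e^{-\ell}$. The total over all levels is at most $2H\Lambda\sqrt\ell$.

**Unaudited corruptions.** By (6), the remaining part $\sum_ix_i2^{h_i}c_i^{h_i}$ has absolute value at most
$$\Lambda\sum_jU_j,\qquad U_j=\sum_{i\in S_j:\,h_i=j}|x_i|.$$
If $h_i<J$, then $2^{-h_i}\le2\sqrt\ell\,|x_i|$. If $h_i=J$, then $2^{-h_i}=1/m\le N^{-1/2}$. Therefore
$$\sum_j\mathbb EU_j=\sum_i2^{-h_i}|x_i|\le2\sqrt\ell+1\le3\sqrt\ell.$$

The variable $U_0$ is deterministic. For $j\ge1$, $U_j$ is a sum of independent terms in $[0,\ell^{-1/2}]$. By (2), $\sum_jU_j\le(6+H)\sqrt\ell\le7H\sqrt\ell$, except with probability $He^{-\ell}$.

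**Putting everything together.** Apart from the budget event, the failure probabilities sum to at most $6He^{-\ell}$ per action. Otherwise the error is at most
$$\rho^{-1}\sqrt{6H\ell/k}+9H\sqrt\ell\,\Lambda\le\gamma(k)+\zeta.$$
A union bound over the actions proves the first claim.

For the one-batch estimate, the noise is at most $\rho^{-1}\sqrt{2\ell/k}$ except with probability $2e^{-\ell}$. The corruption is at most $\Lambda$, by (6) and $\|x\|_\infty\le1$. ∎

## B Missing proofs from Section 3

### B.1 Proof of Lemma 3.1

Fix a private channel. Let $Q_x$ be the law of its output when the reward lies in $\{\pm1\}$ and has mean $x$. Then $Q_x=\frac{1+x}2Q_1+\frac{1-x}2Q_{-1}$, and privacy gives
$$\frac{dQ_x}{dQ_0}=1+x\psi,\qquad|\psi|\le\rho,\qquad\mathbb E_{Q_0}\psi=0.\tag{7}$$

For play $t$, put $p_t=\rho|f(a_t)|\le1/2$. By (7), its channel satisfies $(1-p_t)Q_{f(a_t)}\le Q_0$. Hence
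$$Q_0=(1-p_t)Q_{f(a_t)}+p_tV_t$$
for some probability measure $V_t$. Select each $t$ independently with probability $p_t$, and replace each selected report by a draw from $V_t$. This produces the required joint law.

It remains to respect the budget. Let $q_t=1-p_t$, and let $\bar q$ be the geometric mean of the $q_t$. Since $1-p\ge e^{-2p}$ on $[0,1/2]$, we have $\bar q\ge e^{-\alpha}\ge1-\alpha$.

We use a classical smoothing argument. If $q_s<\bar q<q_t$, replace this pair by $\bar q$ and $q_sq_t/\bar q$. The product is unchanged and the sum decreases. So the probability of selecting neither index is unchanged, while that of selecting both increases. The number selected thus increases stochastically. After at most $n$ steps, all $q_t$ equal $\bar q$.

The original number selected is therefore stochastically dominated by $\mathrm{Bin}(n,\alpha)$. Couple the selected set with $C$ so that its size never exceeds $C$. The adversary draws the set from its conditional law given $C$, independently of the honest reports. ∎

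### B.2 Proof of Lemma 3.2

Run the learner with $\theta^\star=0$ and no corruption, and call this the null run. Draw $\theta$ independently of it. Call a batch of the null run *revealing* if the average of $|\langle a_t,\theta\rangle|$ over that batch exceeds $2\beta$.

In a revealing batch, the average of $(|\langle a_t,\theta\rangle|-\beta)_+$ exceeds $\beta$. Given the null run, (5) and Markov's inequality show that each batch is revealing with probability at most $1/(2B)$. So the event $E$ that no batch is revealing has probability at least $1/2$. This event is unchanged when $\theta$ is replaced by $-\theta$.

Under $\theta^\star=\pm\theta$, let the adversary apply Lemma 3.1 to every batch whose average is at most $2\beta$. By induction over batches, each of these two runs can be coupled to play the same actions as the null run on $E$.

For any fixed action sequence, the regrets under $\theta$ and $-\theta$ sum to $T\,\mathrm{osc}(\theta)$. Regret is nonnegative, so its average over $\theta$ and a uniform sign is at least $\frac12T\omega\Pr(E)\ge T\omega/4$. ∎

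### B.3 Proof of Theorem 3.3

**Lower bound.** It suffices to prove the bound for each term separately and take the hardest instance. For the corruption terms, assume $\alpha>0$ and let $\beta=\alpha/(4\rho)$.

*The term $d/B$.* Take the standard basis and $\theta=\Delta e_I$, with $I$ uniform and
$$\Delta=\min\big\{\tfrac12,\ \beta\max\{1,d/(2B)\}\big\}.$$
The left side of (5) equals $(\Delta-\beta)_+/d\le\beta/(2B)$. Lemma 3.2 gives regret at least
$$T\Delta/4\gtrsim T\min\{1,\beta(1+d/B)\}.\tag{8}$$

*The term $\sqrt d$.* Let $K=2dB$ and $\chi=\sqrt{4\ln K/d}$. If $\chi>1/2$, then (8) already covers this term. Otherwise, draw $K$ independent uniform vectors from $\{\pm d^{-1/2}\}^d$. Each inner product between two of them exceeds $\chi$ in absolute value with probability at most $2/K^2$. So there is a choice in which none does.

Take these vectors as the actions. Let $\theta=\Delta a_I$, with $I$ uniform and $\Delta=\min\{1/2,\beta/\chi\}$. Only the action $a_I$ can have $|\langle v,\theta\rangle|>\beta$. Since $d\chi\ge1$, the left side of (5) is at most $\Delta/K\le\beta/(2B)$. Also $\mathrm{osc}(\theta)\ge\Delta/2$, so the regret is at least $T\Delta/8$.

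*The term $\sqrt{dT}$.* This argument is standard. Take the standard basis, no corruption, and $\theta^\star=\Delta e_i$ with $\Delta=\min\{1/2,\sqrt{d/T}/(4\rho)\}$. By (7) and the inequality $-\ln(1+s)\le-s+s^2$ for $|s|\le1/2$,
$$\mathrm{KL}(Q_0\|Q_\Delta)\le\rho^2\Delta^2.$$
Let $T_i$ count the plays of $e_i$, and let $\mathbb E_0$ refer to $\theta^\star=0$. The chain rule and Pinsker's inequality give
$$\mathbb E_iT_i\le\mathbb E_0T_i+T\rho\Delta\sqrt{\mathbb E_0T_i/2}.$$
The average over $i$ is at most $T/d+T\rho\Delta\sqrt{T/(2d)}\le3T/4$. Hence some $i$ has regret at least $T\Delta/4$.

**Upper bound.** Privacy follows from randomized response. The number of batches is at most $PbH+1$ with full audits, and at most $P+1$ with one-batch estimates. In each case this is at most $B$.

If $u<1$, then $R_T\le2T\le2\sqrt{NHT}$ and we are done. Assume $u\ge1$, so that $b\le T$. By the choice of $\ell$, the conclusion of Proposition 2.1 holds in all completed phases with probability at least $1-1/T$. The complementary event contributes at most $2$ to the expected regret.

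Let $a_s^\star$ be the best action in $\mathcal A_s$. If phase $s$ eliminates it, the action with the largest estimate has mean at least $f(a_s^\star)-2\zeta$. In all cases, therefore, $f(a_{s+1}^\star)\ge f(a_s^\star)-2\zeta$.

Every action in $\mathcal A_{s+1}$ has mean at least $f(a_s^\star)-4\gamma(k_s)-2\zeta$. Its gap is thus at most $4\gamma(k_s)+2P\zeta$.

Phase $s$ has at most $NHk_s$ plays, and
$$k_1\le2\sqrt u,\qquad k_{s+1}/\sqrt{k_s}\le2\sqrt u,\qquad k_P\ge u/2.$$
Apart from the $\zeta$ terms, each phase and the last batch therefore cost $O(NH\sqrt u\cdot H\ell^{3/2}/\rho)$. Since $NH\sqrt u=\sqrt{NHT}$,
$$\mathbb ER_T\lesssim P(H\ell)^{3/2}\sqrt{dT}/\rho+PT\zeta.$$
For both choices of $b$, we have $m=N/b\lesssim\sqrt d+PHd/B$. Substituting this into $\zeta$ completes the proof. ∎

### B.4 Proof of Lemma 3.4

Write $\phi_v(\theta)=(|\langle v,\theta\rangle|-1)_+$. We have
$$\min_{|x|\le\mu_v}\big(|x|-x\langle v,\theta\rangle\big)=-\mu_v\phi_v(\theta).$$
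Linear programming duality therefore gives, for every $w\in\mathbb R^d$,
$$\min\Big\{\|x\|_1:\sum_vx_vv=w,\ |x_v|\le\mu_v\Big\}=\sup_\theta\Big\{\langle w,\theta\rangle-\sum_v\mu_v\phi_v(\theta)\Big\}.$$
Both sides are $+\infty$ if no such $x$ exists. Hence $(\tau,\mu)$ is feasible if and only if
$$\mathrm{osc}(\theta)\le\tau+\sum_v\mu_v\phi_v(\theta)\qquad\text{for all }\theta.\tag{9}$$

Put $\omega=\kappa/6$, which is positive because $K\ge2$. We claim that some finitely supported law on $\{\mathrm{osc}=\omega\}$ has $\mathbb E\phi_v\le1/(4B)$ for all $v$.

Suppose not. Then the convex hull of $\{(\phi_v(\theta))_v:\mathrm{osc}(\theta)=\omega\}$ is disjoint from $(-\infty,1/(4B)]^{\mathcal A}$. Separating these two sets gives a probability vector $\pi$ with
$$\sum_v\pi_v\phi_v(\theta)\ge\frac1{4B}\qquad\text{whenever }\mathrm{osc}(\theta)=\omega.$$

Set $\mu=4B\omega\pi$. If $\mathrm{osc}(\theta)=t\omega$ with $t\ge1$, then $\phi_v(\theta)\ge t\phi_v(\theta/t)$, so $\sum_v\mu_v\phi_v(\theta)\ge\mathrm{osc}(\theta)$. Thus (9) holds with $\tau=\omega$. This gives $\kappa\le\omega+4\omega<\kappa$, a contradiction.

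Finally, fix an action $a_0$ and condition the law on $|\langle a_0,\theta\rangle|\le2$. By Markov's inequality applied to $\phi_{a_0}$, this event has probability at least $3/4$. The conditioned law has all the stated properties. ∎

### B.5 Proof of Theorem 3.5

**Lower bound.** Let $\beta=\frac14\min\{\alpha/\rho,1/(1+\kappa)\}$. Multiply the random vector of Lemma 3.4 by $\beta$. The result satisfies the hypotheses of Lemma 3.2 with $\omega=\beta\kappa/6$, which gives the bound.

**Upper bound.** Take an optimal pair $(\tau,\mu)$ and put $M=\sum_v\mu_v$, so that $\kappa=\tau+M/B$. Both $\tau$ and $M$ are positive. Fix $a_0\in\mathcal A$, and let $x^a$ represent $a-a_0$ as in Definition 1.5. Let $N$ be the power of two in $[3K,6K)$, and set
$$H=1+\log_2N,\qquad\ell=\ln(3NBT),\qquad k=\lceil2\ell/\alpha^2\rceil,\qquad\eta=6\alpha/\rho.$$

All exploration batches will be levels of audits with $b=1$ and this $k$. Their total regret is at most $2BNk$, which is of the order of the second term in the bound. If $BNk\ge T$ there is nothing to prove, so assume $BNk<T$.

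*Step 1: Errors within a batch.* Except with probability $(2N+1)e^{-\ell}$, a batch satisfies (6) and has $|\xi_i^j|\le\alpha/\rho$ for all $i$. Since $2^j|S_j|=N$, it then satisfies
$$\sum_i2^j|z_i^j|\le N\eta.\tag{10}$$
For the analysis, replace the errors of any batch that violates (10) by zero. This changes the run with probability at most $1/T$, and hence changes the expected regret by at most $2$. We may thus assume that (10) always holds. The coins remain independent of the past.

*Step 2: A design for a distribution $p$ on $\mathcal A$.* Form a list $v_1,\dots,v_N$ in which each action $v$ appears
$$n_v>K\mu_v/M+K\,\mathbb E_{a\sim p}|x_v^a|/\tau$$
times. This is possible because the right sides sum to at most $2K$. The weights $w_i^a=x_{v_i}^a/n_{v_i}$ satisfy
$$\sum_iw_i^av_i=a-a_0,\qquad|w_i^a|\le\frac{6M}N,\qquad\mathbb E_{a\sim p}|w_i^a|\le\frac{6\tau}N,\qquad\|w^a\|_1\le\tau.$$

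Audit the list and write
$$\hat g(a)=\sum_iw_i^aY_i(J)=f(a)-f(a_0)+D(a).$$
We claim that
$$|D(a)|\le6HM\eta,\qquad\mathbb E_{a\sim p}|D(a)|\le6H\tau\eta,\qquad\big|\mathbb E[D(a)\mid\text{past}]\big|\le\tau\eta,\tag{11}$$
where "past" means everything before the audit.

The first two inequalities hold for every outcome, by (3) and (10). For the third, the terms of (3) with $j<J$ have mean zero, because their signs are drawn after their errors. The last term is $Nw_I^az_I^J$, where $S_J=\{I\}$. Here $I$ is uniform on $[N]$, and $|z_I^J|\le\eta$ by (10). Its expected absolute value is thus at most $\eta\|w^a\|_1\le\tau\eta$.

*Step 3: A preliminary batch.* Run level $0$ on the list for the uniform distribution. By (10), $\sum_iw_i^ay_i^0$ estimates $f(a)-f(a_0)$ to within $6M\eta$. Let $\mathcal A'$ contain the actions whose estimate is within $12M\eta$ of the largest. Then $\mathcal A'$ contains an optimal action $a^\star$, and all its gaps are at most $24M\eta$.

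Let $r=\lfloor(B-2)/H\rfloor$. If $r=0$, commit to any action of $\mathcal A'$. Its gap is at most $24B\kappa\eta\lesssim\kappa\eta\log K$, as required. From now on assume $r\ge1$, which implies $r\ge B/(4H)$.

*Step 4: Exponential weights.* Put $\lambda=1/(24HM\eta)$. For $t=1,\dots,r$, apply Step 2 to the distribution
$$p_t(a)\propto\exp\Big(\lambda\sum_{s<t}\hat g_s(a)\Big),\qquad a\in\mathcal A',$$
obtaining $\hat g_t$ with error $D_t$. Then draw one action from $\frac1r\sum_tp_t$ and commit to it. This uses $2+rH\le B$ batches in all.

Write $\Delta_a$ for the gap of $a$, and define
$$\Phi_t=\sum_{a\in\mathcal A'}\exp\Big(\lambda\sum_{s\le t}\big(D_s(a)-\Delta_a\big)\Big).$$
The terms of $\Phi_{t-1}$ are proportional to $p_t$. Since $0\le\lambda\Delta_a\le1$ and $\lambda|D_t(a)|\le1$,
$$e^{\lambda(D_t(a)-\Delta_a)}\le1-\tfrac\lambda2\Delta_a+2\lambda|D_t(a)|.$$
Averaging over $p_t$, taking logarithms, summing over $t$ and using (11), we obtain
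$$\lambda\sum_tD_t(a^\star)\le\ln\Phi_r\le\ln K-\frac\lambda2\sum_t\mathbb E_{a\sim p_t}\Delta_a+12\lambda rH\tau\eta.$$

Take expectations and apply the third bound in (11). The committed action has expected gap at most
$$\frac{2\ln K}{\lambda r}+24H\tau\eta+2\tau\eta\ \lesssim\ \eta\Big(\frac{MH^2\ln K}B+H\tau\Big)\ \lesssim\ \frac\alpha\rho\,\kappa\log^3K.$$
Multiplying by $T$ and adding the exploration cost proves the theorem. ∎

### B.6 Proof of Theorem 3.6

**Lower bound.** Let $\theta^\star=\pm e_I$ with $I$ uniform, and let rewards be deterministic. The adversary simulates a copy of client $I$ that sees only zero rewards. Whenever the budget is positive, it substitutes the simulated report for the true one.

Couple this run with the null run, in which budgets are drawn but not used. The two agree unless some batch of the null run plays $e_I$ and has zero budget. The null run is independent of $I$. So for a batch with $n$ reports, this happens with probability
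$$\frac nd(1-\alpha)^n\le\frac1{e\alpha d}.$$
If $B\le\alpha d$, the runs agree with probability at least $1-1/e$, on an event that does not depend on the sign. As in B.2, the average regret is at least $\frac12(1-1/e)T\ge T/4$.

**Upper bound.** Run arm elimination in phases $s=1,2,\dots$, with $k=2^s$ in phase $s$. Take a coreset of size $2d$ for the active actions. Split its distinct elements into at most $1+16\alpha d$ groups, each of size at most $\lfloor1/(4\alpha)\rfloor$.

Give each group $L$ batches, with $k$ plays per action in each. A client reports its batch average plus $\mathrm{Lap}(2/(k\varepsilon))$ noise. Each reward enters one report, so this is $\varepsilon$-private.

An honest report has variance at most $\nu_k^2=1/k+8/(k\varepsilon)^2$. Each batch has zero budget with probability at least $3/4$. By Chebyshev's inequality, with probability at least $11/16$ the budget is zero and a given honest report is within $4\nu_k$ of its mean. These events are independent across the $L$ batches.

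Choose an odd $L\asymp\log(dT)$ with a sufficiently large constant. By Hoeffding's inequality, with probability at least $1-1/T$, the median report of every coreset action in every completed phase is within $4\nu_k$ of its mean. Lemma 1.4 then gives estimates of all active actions with error at most $\gamma_s=4\sqrt{2d}\,\nu_k$.

Keep the actions whose estimate is within $2\gamma_s$ of the largest. The optimal action survives, and all remaining gaps are at most $4\gamma_s$. The next phase costs at most
$$4\gamma_s\min\{T,4dLk\}\lesssim d\sqrt{LT}+d^{3/2}L/\varepsilon.$$
The first phase costs at most $2\min\{T,4dL\}$, which obeys the same bound. There are $O(\log T)$ phases, which gives both the regret bound and the batch count. ∎
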